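# Estimating Distribution Grid Topologies: Tight Bounds on the Number of Conditional Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a radial distribution grid with independent loads and linearized power flow, the operational lines can be read from conditional independence relations among nodal voltages. Deka, Backhaus and Chertkov do this for $n$ load nodes with $O(n^4)$ tests on node quartets. This paper determines how many tests are needed by a learner that sees only their outcomes. We assume error-free tests, voltages faithful to their graphical model, and a tree containing a path of four edges. For trees of degree at most $\Delta$ and tests that condition on at most $k$ nodes, the optimal randomized number of tests is
$$\Theta\Big(\frac{n^3}{k^2(n-\Delta)\log_\Delta n}+\frac{n\Delta}{k}+n\log n\Big),$$
uniformly in $3\le\Delta\le n-3$ and $2\le k\le n-2$. For quartets this is $\Theta(n^3)$ without a degree bound and $\Theta(n^2/\log n)$ for bounded degree. Knowing a single line between two load nodes lowers the latter to $\Theta(n^{3/2})$. For deterministic learners with no known line, the optimal number of quartets is $\Theta(\Delta n^2)$.

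## I. Introduction

A distribution grid is run as a tree, selected by switches from a larger set of lines. The switch positions are often unmonitored, so the operator must infer the tree from nodal measurements. Deka, Backhaus and Chertkov [1] showed that, for independent loads and linear power flow, the graphical model of the voltages joins nodes that are at most two hops apart. Conditioning on both ends of a line therefore makes its two sides independent.

The resulting learning scheme needs neither impedances nor load distributions. Its cost lies in the non-parametric tests, each of which is a separate computation on the data. We ask how far the number of tests can be reduced, and what is gained by allowing more than four nodes in a test.

### A. Prior Work

Given a list $\mathcal E$ of candidate lines with maximum degree $D$, the algorithm of [1] uses $O(|\mathcal E|D^2)$ quartet tests. Without a list this is $O(n^4)$. The three-phase extension [2] also searches over quartets exhaustively. Other methods use the numerical values of voltage moments [3], [4], and [5] learns general graphical models by querying covariance entries. Our lower bounds do not apply to such methods.

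The closest general result is that of Korhonen, Fomin and Parviainen [6], who count error-free tests for faithful Markov networks. They determine the exponent of the number of tests up to a constant factor, in terms of graph connectivity. Their hard instances are third and higher powers of paths, so they do not cover radial grids. Lemma 7 below uses their random relabeling argument.

Trees have also been learned from separator queries [7], ancestor queries [8] and distance queries [9]. Bastide and Groenland [9] obtain the tight rate $\Delta n\log_\Delta n$ for distance queries over a range of degrees. Lemma 8 uses their family of hard trees, and Lemma 6 adapts their accounting of high-degree nodes. Splitting a tree with the help of a random pair of nodes appears in [8]. The sample-then-walk search of Lemma 5 and the hidden path of Lemma 9 follow ideas of Aldous [10] for local search.

In those tree models, randomized learning at bounded degree takes nearly linearly many queries. Voltage tests behave differently, because a test detects separation only when its conditioning set already contains a line.

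### B. Contribution

Under the assumptions of Sections II and III, we give matching upper and lower bounds for every degree bound $\Delta\ge3$ and every test size $k\ge2$. We do so both with and without one known line. For quartets ($k=2$) the results are as follows.

| Prior knowledge | Learner | Bound from [1] | Optimal |
|---|---|---|---|
| None | deterministic or randomized | $O(n^4)$ | $\Theta(n^3)$ |
| Degree at most $\Delta$ | deterministic | $O(n^4)$ | $\Theta(\Delta n^2)$ |
| Degree at most $\Delta\le n/2$ | randomized | $O(n^4)$ | $\Theta(n^2/\log_\Delta n)$ |
| Bounded degree and one line | randomized | $O(n^4)$ | $\Theta(n^{3/2})$ |
| Worst list of degree $3\le D\le n-2$ | deterministic or randomized | $O(nD^3)$ | $\Theta(nD)$ |

Larger tests help only slowly. At bounded degree and with no known line, the information-theoretic rate $n\log n$ is reached exactly when $k=\Omega(\sqrt n/\log n)$.

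Section II describes the grid and the learner. Section III derives the rule that the tests obey and states the main theorems. Section IV gives the randomized algorithm and Section V the matching lower bounds. Section VI treats deterministic learning and candidate lists, and Section VII concludes.

## II. Distribution Grid: Structure and Tests

**Radial Structure**: The operational edges between load nodes form a tree $\mathcal T$ on a known set $\mathcal V$ of $n$ nodes. The substation has a fixed voltage and is attached to one load node. It is not counted as part of $\mathcal T$.

**Assumption 1**: $\mathcal T$ has maximum degree at most $\Delta$ and contains a path of four edges.

The path condition is the depth assumption of [1]. It forces all degrees to be at most $n-3$, so $\Delta=n-3$ means that no degree bound is known. Throughout,
$$3\le\Delta\le n-3,\qquad 2\le k\le n-2,\qquad L=\log_\Delta n .$$
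Unmarked logarithms are binary, $n$ exceeds an absolute constant, and all implied constants are absolute.

**Tests**: For distinct nodes $c,d$ and $S\subseteq\mathcal V\setminus\{c,d\}$ with $|S|\le k$, the test $(c,d\,|\,S)$ is *positive* if the voltages at $c$ and $d$ are independent given those in $S$. Otherwise it is *negative*. A *quartet* is a test $(c,d\,|\,a,b)$.

**Learners**: A learner chooses tests adaptively and sees only their outcomes. Let $R(n,\Delta,k)$ be the least $q$ such that a randomized learner making at most $q$ tests recovers each tree of Assumption 1 with probability at least $2/3$. Define $R_1(n,\Delta,k)$ in the same way for a learner that is also given an arbitrary edge of $\mathcal T$.

## III. Test Outcomes from the Graphical Model

Call an edge of a path *inner* if it contains neither endpoint of the path.

**Assumption 2**: The test $(c,d\,|\,S)$ is positive if and only if $S$ contains both ends of an inner edge of the path from $c$ to $d$.

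This condition is separation in the graphical model of [1]. The "if" part is the Markov property established there. The "only if" part is faithfulness, on which the algorithm of [1] also relies.

The next lemma shows that every tree occurs in a grid satisfying Assumption 2, so our lower bounds concern actual voltage distributions. It is a Laplacian version of the generic faithfulness of linear feedback models [11].

**Lemma 1.** *Fix any tree, any attachment of the substation and any positive susceptances. In the DC model with independent Gaussian loads, Assumption 2 holds for almost all load variances.*

*Proof.* The phase angles satisfy $p=H\theta$, where the reduced Laplacian $H$ is positive definite and has off-diagonal support $\mathcal T$. Their inverse covariance is $K=H\,\mathrm{diag}(\omega)H$, where $\omega$ lists the inverse load variances. Put $U=\mathcal V\setminus S$. The test is positive exactly when the $(c,d)$ entry of $K_{U,U}^{-1}$ vanishes.

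If $S$ contains an inner edge, then $K_{U,U}$ is block diagonal with respect to the two sides of that edge. The test is then positive.

Suppose $S$ contains no inner edge. By Cauchy–Binet, the relevant cofactor is, up to sign,
$$\sum_{|J|=|U|-1}\det H_{U\setminus c,\,J}\;\det H_{U\setminus d,\,J}\prod_{j\in J}\omega_j .\tag{1}$$
It suffices to find one nonzero coefficient.

We claim that $\det H_{I,J}\ne0$ whenever some bijection $\sigma:I\to J$ sends every node to itself or to a neighbor. The arcs $v\to\sigma(v)$ form fixed points, 2-cycles and disjoint paths from $I\setminus J$ to $J\setminus I$. The net number of arcs across each tree edge depends only on $I$ and $J$, so all such bijections have the same paths. Hence $\det H_{I,J}$ is, up to sign, the product of the entries along these paths times a principal minor of $H$. This proves the claim.

Let $c=u_0,\dots,u_t=d$ be the nodes of the path that lie in $U$, and let $j_i$ be the path node following $u_{i-1}$. Then $j_i$ is equal or adjacent to $u_i$. Let $J$ consist of $j_1,\dots,j_t$ and the nodes of $U$ off the path. The maps $u_i\mapsto j_i$ and $u_{i-1}\mapsto j_i$, extended by the identity, show that both minors in (1) are nonzero. ∎

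Under Assumption 2, outcomes do not depend on where the substation is attached. The known substation line of [1] is therefore of no help, and it does not count as a known edge.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$R(n,\Delta,k)=\Theta\Big(\frac{n^3}{k^2(n-\Delta)L}+\frac{n\Delta}{k}+n\log n\Big).\tag{2}$$

**Theorem 2.** *Under Assumptions 1 and 2,*
$$R_1(n,\Delta,k)=\Theta\Big(\Big(\frac nk\Big)^{3/2}+\frac{n\Delta L}{k}+n\log n\Big).\tag{3}$$

Both assumptions remain in force from here on.

## IV. Topology Learning with an Optimal Number of Tests

Our algorithm is always correct, and we bound its expected number of tests. Stopping it at three times that bound gives success probability at least $2/3$.

A positive test $(c,d\,|\,S)$ can be *shrunk* to an edge with $|S|$ further tests. One goes through the nodes of $S$ and deletes each node whose deletion keeps the test positive.

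**Lemma 2 (first edge).** *An edge can be found with $O\big(\frac{n^3}{k^2(n-\Delta)L}+n\big)$ expected tests.*

*Proof.* Draw distinct $c,d$ uniformly. We first show that their path has at least $L/4$ inner edges with probability at least $(n-\Delta)/(2n)$.

If $L\ge3$, a ball of radius $\lfloor L\rfloor-1$ has at most $\frac32\Delta^{\lfloor L\rfloor-1}\le n/2$ nodes. With probability at least $1/2$ there are thus at least $\lfloor L\rfloor-2\ge L/4$ inner edges.

If $L<3$, one inner edge is enough. With $d_v$ the degrees, the number of ordered pairs at distance one or two is
$$\sum_v d_v^2=n+\sum_v(d_v-1)(d_v+1)\le n+(n-2)(\Delta+1).$$
This leaves at least $(n-2)(n-1-\Delta)$ ordered pairs at distance three or more, as required.

A path with at least $L/4$ inner edges has at least $L/8$ disjoint ones. Draw a uniform $k$-subset $S$ of $\mathcal V\setminus\{c,d\}$, and let $Z$ count those disjoint edges that lie in $S$. Then $\mu=\mathbb EZ=\Omega(Lk^2/n^2)$. The inclusions are negatively correlated, so $\mathbb EZ^2\le\mu+\mu^2$ and $\Pr(Z>0)\ge\mu/(1+\mu)$.

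Independent trials therefore give a positive test after
$$O\Big(\frac n{n-\Delta}\Big(1+\frac{n^2}{k^2L}\Big)\Big)$$
attempts on average. Shrink that test. ∎

Once an edge $(ab)$ is known, root its two sides at $a$ and $b$. Write $\pi(x)$ for the parent of $x$, with $\pi(a)=b$ and $\pi(b)=a$.

**Lemma 3 (one step down).** *Suppose $\pi(x)$ is known, $u$ is a descendant of $x$ at distance $\ell\ge1$, and a known set $U$ contains all nodes strictly between them. A procedure $\mathrm{Next}(x,u,U)$ finds the child of $x$ leading to $u$ with $O(1+|U|/k+\log k\log\ell)$ expected tests.*

*Proof.* Order $U\setminus\{\pi(x),x,u\}$ uniformly at random and cut it into consecutive blocks of size $k-1$, the last possibly shorter. Start with target $w=u$. For each block $B$ in turn, repeat the following while $(\pi(x),w\,|\,\{x\}\cup B\setminus\{w\})$ is positive: find by binary search the shortest prefix of $B$ for which the test is positive, and replace $w$ by its last node. At the end return $w$.

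Let the path be $x=y_0,\dots,y_\ell=u$ and put $e_i=(y_{i-1}y_i)$. Each update moves $w$ strictly upward, to an end of some $e_i$ other than $x$. Each edge thus causes at most one update. If $\ell=1$ there are no updates. Otherwise the loop on the block containing $y_1$ cannot stop until $w=y_1$, so the output is correct.

For $2\le i<\ell$, let $\tau_i$ be the position of the later end of $e_i$ if both ends share a block, and $\infty$ otherwise. If $e_i$ causes an update, then $\tau_i$ is finite and $\tau_i<\tau_j$ for $2\le j\le i-2$. Indeed, an $e_j$ in an earlier block would have kept that block's loop running, and one completed earlier in the same block would give a shorter prefix.

The $\lfloor i/2\rfloor$ edges $e_i,e_{i-2},\dots$ with index at least 2 are disjoint, so their values of $\tau$ are exchangeable. Hence $e_i$ causes an update with probability at most $1/\lfloor i/2\rfloor$. There are $O(\log\ell)$ expected updates, costing $O(\log k)$ each, and one further test per block. ∎

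**Lemma 4 (sides).** *Given an edge $(ab)$, the nodes on the side of $a$ and those on the side of $b$ can be found with $O(n+n\Delta/k)$ expected tests.*

*Proof.* For a fixed $c$, the quartets $(c,v\,|\,a,b)$ divide $\mathcal V\setminus\{a,b\}$ into the two sides, one possibly empty. It remains to locate a single node. A positive quartet $(a,u\,|\,b,y)$ certifies that $u$ is on the side of $b$, and symmetrically for $a$.

Go through the nodes $u\ne a,b$. For each, run $\mathrm{Next}(b,u,\mathcal V)$ and $\mathrm{Next}(a,u,\mathcal V)$ with their tests interleaved. When a run returns $y\ne u$, test the corresponding certificate. Stop at the first positive certificate.

If $u$ is adjacent to $a$ or $b$, every test is negative and the cost is $O(n/k)$. Fewer than $2\Delta$ nodes are of this kind, and by Assumption 1 some node is not. For the first such node, the run on the correct side gives a certificate after $O(n/k+\log^2n)$ expected tests. ∎

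A *piece* is a known set $X$ that induces a connected subtree of one side, together with its top node $r$ and the parent $\rho=\pi(r)$. Write $m=|X|$. Subtrees below are taken within $X$.

**Lemma 5 (common ancestor).** *For $c,u\in X$, their lowest common ancestor $x$ and its parent can be found with $O((m/k)^{3/2}+m)$ expected tests.*

*Proof.* Let $r=y_0,\dots,y_h=x$ be the path down to $x$, and let $e_i=(y_{i-1}y_i)$. Put
$$\kappa=\min(k,\lceil m^{1/3}\rceil),\qquad N=\lceil(m/\kappa)^{3/2}\rceil=O((m/k)^{3/2}+m).$$
If $m$ is below an absolute constant, skip the sampling and walk from $r$.

*Sampling.* Perform $N$ tests $(\rho,c\,|\,S)$ with independent uniform $\kappa$-subsets $S$ of $X\setminus\{c\}$. Shrink each positive test to an edge $e$. A test is positive with probability $O(\kappa^2/m)$, so shrinking costs $O(N\kappa^3/m)=O(N)$ in expectation.

Accept $e$ if $u\notin e$ and $(\rho,u\,|\,e)$ is positive. Every accepted edge is some $e_i$, and each of $e_1,\dots,e_{h-1}$ is accepted if found. Keep the deepest accepted edge. Distinct accepted edges $e,f$ are compared with one test: for $v\in f\setminus e$, the test $(v,c\,|\,e)$ is positive exactly when $e$ is deeper.

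Orient the final edge $(yy')$ with $O(m)$ tests. Its upper end is $y'$ exactly when $y'=r$ or $(\rho,y\,|\,y',w)$ is positive for some $w\in X$. Let $z$ be its lower end, or $z=r$ if no edge was accepted. In both cases $\pi(z)$ is known.

*Walking.* While $z\notin\{c,u\}$ and $\mathrm{Next}(z,c,X)=\mathrm{Next}(z,u,X)$, move $z$ to this child. The walk stops at $x$ with its parent known.

A sample contains a given $e_i$, $i<h$, with probability at least $\kappa^2/(2m^2)$. Conditionally on this, it contains another edge of the path to $c$ with probability $O(\kappa/m+\kappa^2/m)\le1/2$. So each sample finds $e_i$ with probability at least $\eta=\kappa^2/(4m^2)$, and these events are disjoint for different $i$.

A walk of more than $t$ moves requires that $e_{h-t},\dots,e_{h-1}$ were all missed. This has probability at most $\exp(-t\eta N)$. The expected number of steps is therefore $O(1+1/(\eta N))=O(\sqrt{m/\kappa})$. Each costs $O(m/k+\log^2m)$ by Lemma 3, for a total of $O(N+m)$. ∎

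**Lemma 6 (splitting).** *Let $x\in X$ have a known parent and child subtrees of sizes $m_1,m_2,\dots$. Put $\lambda=1+\Delta/(k\log\Delta)$. The children of $x$ and the components of $X\setminus\{x\}$ can be found with*
$$O\Big(m+\lambda\sum_i m_i\log\frac m{m_i}+\log k\sum_i\log m_i\Big)$$
*expected tests.*

*Proof.* Let $Y$ be the set of proper descendants of $x$. It equals $X\setminus\{r\}$ if $x=r$, and otherwise it is found from the quartets $(\rho,v\,|\,\pi(x),x)$.

Order $Y$ uniformly at random and work in rounds $j=0,1,\dots$. Let $U$ be the set of nodes unassigned at the start of a round. Begin with an empty set $Z$ of children, and treat each $v\in U$ in order:

1. If $v\in Z$, assign it to its own subtree. Otherwise, if $(\pi(x),v\,|\,\{x\}\cup Z)$ is positive, assign it by binary search in $Z$.
2. If $v$ is still unassigned and $|Z|<\min(2^j,k-1)$, add $\mathrm{Next}(x,v,U)$ to $Z$ and assign $v$ to that child.

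The test in step 1 is positive exactly when $v$ descends from a node of $Z$. A node is left unassigned only after $Z$ is full, so each round removes whole child subtrees. Apart from binary searches and the last term in Lemma 3, a round costs $O(|U|)$, since $|Z|\le\min(k,|U|)$. That last term contributes $O(\log k\log m_i)$ for subtree $i$.

Subtrees are discovered in order of first appearance. If subtree $i$ is the $t_i$-th to appear, each of its nodes takes part in $O(1+\log t_i+t_i/k)$ rounds and needs a binary search of cost $O(1+\log t_i)$. We have $t_i\le\Delta$. Also $t_i$ is at most the position of the first node of the subtree, so $\mathbb Et_i\le m/m_i$.

For $t\ge1$, convexity in $\log t$ gives
$$\min(\Delta,t)\le1+\frac{\Delta}{\log\Delta}\log t.$$
With Jensen's inequality, the expected cost per node of subtree $i$ is $O(1+\lambda\log(m/m_i))$. ∎

> **Algorithm 1: Randomized Topology Learning**
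>
> **Input:** Nodes $\mathcal V$, test size $k$, and optionally one edge $(ab)$
>
> **Output:** Edges of $\mathcal T$
>
> 1. If no edge is given, find one (Lemma 2). Record it.
> 2. Find its two sides (Lemma 4) and make them the initial pieces.
> 3. While some piece $X$ has more than one node:
>    - Draw $c,u\in X$ independently and uniformly.
>    - Find their lowest common ancestor $x$ and $\pi(x)$ (Lemma 5).
>    - Record the edges at $x$ within $X$, and replace $X$ by the components of $X\setminus\{x\}$ (Lemma 6).

**Working**: Every new component is a piece, because its top is either $r$ or a child of $x$. Pieces shrink strictly, and an edge is recorded when it is cut. The output is therefore $\mathcal T$.

**Complexity**: A component can exceed $3m/4$ nodes in two ways.

- The subtree of $x$ has fewer than $m/4$ nodes. Then $c,u$ lie in the same maximal subtree with fewer than $m/4$ nodes, which has probability at most $1/4$.
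- The node $x$ is a proper ancestor of the deepest node whose subtree exceeds $3m/4$. Then $c,u$ do not both lie in that subtree, which has probability at most $7/16$.

So with probability at least $5/16$, all components have at most $3m/4$ nodes. A fixed node thus belongs on average to at most $16/5$ pieces with size in each interval $[(4/3)^j,(4/3)^{j+1})$. Spreading the cost of a piece equally over its nodes gives
$$\mathbb E\sum_X|X|^{3/2}=O(n^{3/2}),\qquad\mathbb E\sum_X|X|=O(n\log n),\qquad\mathbb E\sum_X\log|X|=O(n).$$
The terms $\log(m/m_i)$ charged to a fixed node telescope to at most $\log n$. Since $\lambda n\log n=n\log n+n\Delta L/k$, Steps 2 and 3 meet the bound (3).

Let $F$ be the expression in (2). Step 1 costs $O(F)$. By the inequality of arithmetic and geometric means,
$$F\ge\frac{n^2}{k^2L}+n\log n\ge\frac{n^{3/2}}k.$$
This dominates $(n/k)^{3/2}$, and also $n\Delta L/k$ up to a constant when $\Delta\le n^{1/3}$. For larger $\Delta$ we have $L\le3$, so $n\Delta L/k\le3F$. This proves the upper bounds in Theorems 1 and 2.

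## V. Lower Bounds on the Number of Tests

By averaging over the learner's randomness, it suffices to exhibit a random tree on which every deterministic learner with $q$ tests succeeds with probability below $2/3$.

There are $(n-2)!$ paths that begin with a given directed edge, and a learner has at most $2^q$ outputs. Hence
$$R\ge R_1=\Omega(n\log n).\tag{4}$$

**Lemma 7 (waiting for a positive test).** $R=\Omega\big(n^3/(k^2(n-\Delta)L)\big)$.

*Proof.* Give a root $\Delta$ children. Fill further levels with up to $\Delta-1$ children per node, spreading the last level evenly. This tree has height $O(L)$. It satisfies Assumption 1 because at least two children of the root have children. Label it uniformly at random.

A fixed test can be positive only if $c$ or $d$ lies outside the root and its children. This has probability at most $2(n-\Delta)/n$. Given the positions of $c$ and $d$, each of the $O(L)$ inner edges lies in $S$ with probability $O(k^2/n^2)$. The test is thus positive with probability $O(k^2(n-\Delta)L/n^3)$.

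Consider the tests made when all answers are negative. Unless one of them is positive, the learner returns one fixed tree. That tree is correct with probability at most $1/n$, since the set of leaf labels is uniform. A union bound over the $q$ tests completes the proof. ∎

**Lemma 8 (placing leaves).** *Let $\delta\ge2$ and $\ell\ge1$ be integers with $\delta<\Delta$ and $\delta^\ell\le n/10$. Then $R_1=\Omega(n\delta\ell/k)$.*

*Proof.* Put $M=\delta^\ell$ and $g=\lfloor n/(10M)\rfloor$. Take $g$ complete $\delta$-ary trees of height $\ell$. Give each its own set of $M$ extra nodes, and attach these as leaves to its bottom nodes by an independent uniform bijection. Arrange the remaining nodes, at least $0.7n$ of them, in a path. Attach the $g$ roots to distinct path nodes. Reveal everything except the bijections.

An edge at a leaf is never inner, and $S$ spans fewer than $k$ other edges. A test is therefore answered by at most $2k$ questions of the form "is $x$ an ancestor of $v$?". Here $v$ is an extra node and $x$ is a non-root node of its $\delta$-ary tree.

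If no question is repeated, at most $P=gM\ell\ge n\ell/20$ answers are yes. Pad the answer strings with no's to length $q'=2kq$. Success with probability $2/3$ then requires, for every $0<t\le1$,
$$\tfrac23(M!)^g\le\sum_{i\le P}\binom{q'}i\le t^{-P}\exp(tq').$$
If $\delta\ge8$, take $t=e^2/\delta$ and use $M!\ge(M/e)^M$ to obtain $tq'\ge P-1$. If $\delta<8$, take $t=1$ and use $M!\ge M^{M/2}$ to obtain $q'\ge P/3-1$. In both cases $q'=\Omega(\delta P)$. ∎

Choose $\delta=\min(\Delta-1,\lfloor n/10\rfloor)$ and $\ell=\lfloor\log_\delta(n/10)\rfloor$. Then $\delta=\Omega(\Delta)$ and $\ell=\Omega(L)$, so
$$R_1=\Omega(n\Delta L/k).\tag{5}$$

**Lemma 9 (following a feeder).** $R_1=\Omega((n/k)^{3/2})$.

*Proof.* By (4) we may assume $k\le n^{1/3}$. Put $h=\lceil\sqrt{n/k}\rceil$ and suppose $q\le(n/k)^{3/2}/200$.

Take a path $s_0,\dots,s_h$, and make $s_h$ the root of a balanced binary tree containing all other nodes. The degree is at most 3 and the diameter is at most $2h$. The known edge is $(s_0s_1)$, and all other labels are uniformly random.

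*A simulated run.* We run the learner against a simulator that has exposed $s_0,\dots,s_j$, starting with $j=1$. Given a test, the simulator guesses in turn that each unexposed node of $S\cup\{c,d\}$ is $s_{j+1}$. After a correct guess it increases $j$ and starts again, and it aborts if $j$ reaches $h$. Once all guesses fail, it answers using only the edges among $s_0,\dots,s_j$. It can do so because every unexposed node lies beyond $s_j$.

*Aborting is unlikely.* The total number of guesses is at most
$$(k+2)(q+h)\le(n/100+2k)h<(h-1)n/64.$$
When the search for $s_{j+1}$ begins, its label is uniform among at least $n/2$ nodes. The search therefore ends within $n/32$ guesses with probability at most $1/16$. An abort requires at least half of the $h-1$ searches to end this quickly. By Markov's inequality, this has probability at most $1/8$.

*Wrong answers are unlikely.* When the simulator answers, $s_{j+1}\notin S$. The answer can be wrong only if $S$ contains an inner edge with both ends beyond $s_{j+1}$. The simulated run so far is determined by the labels of $s_0,\dots,s_{j+1}$. Condition on these labels and on the positions of $c,d$. The remaining labels, at least $n/2$ of them, are still uniformly placed.

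Each of the at most $2h$ relevant edges then lies in $S$ with probability at most $4k^2/n^2$. Some answer is wrong with probability at most $8qhk^2/n^2\le0.08$.

Outside these two events, the real and simulated runs agree. The simulated output depends only on the path labels, so it identifies the binary tree with probability $o(1)$. The learner succeeds with probability at most $1/8+0.08+o(1)<2/3$. ∎

Lemma 9 with (4) and (5) completes the proof of Theorem 2. Lemma 7 with $R\ge R_1$ and $L\ge1$ completes the proof of Theorem 1.

## VI. Deterministic Learning and Candidate Lines

We now restrict to quartets. A candidate list is a known graph $\mathcal E$ on $\mathcal V$ that contains $\mathcal T$.

**Theorem 3.** *Under Assumptions 1 and 2 the following hold.*

1. *Without a candidate list, the optimal worst-case number of quartets for a deterministic learner is $\Theta(\Delta n^2)$.*
2. *Given a list of maximum degree at most $D$, where $3\le D\le n-2$, a deterministic learner needs only $O(nD)$ quartets. If no further degree bound is known, some such list requires $\Omega(nD)$ quartets even from randomized learners.*

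*Proof.* *Upper bounds.* Treat the absence of a list as the complete list, with $D=n-1$. For each node $a$ choose a set $C_a$ that must contain a node at tree distance at least two from $a$. In case 1 take any $\Delta+1$ other nodes. In case 2 take one other node that is not a candidate neighbor of $a$.

Fix three nodes $c_1,c_2,c_3$, and test each pair of them against every candidate edge. Here and below, quartets with repeated nodes are skipped. If all outcomes are negative, the three nodes are pairwise within distance two. Their median $x$ in $\mathcal T$ is then adjacent to at least two of them.

In that event, test $(c_i,w\,|\,a,b)$ for all $i$, all $a$, all $w\in C_a$ and all candidate neighbors $b$ of $a$. One of these tests is positive. To see this, take $a=x$, a node $w\in C_x$ at distance at least two, the neighbor $b$ of $x$ towards $w$, and a neighbor $c_i\ne b$ of $x$. An edge $(ab)$ is thus found with $O(nD\max_a|C_a|)$ tests.

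Divide the nodes into sides as in Lemma 4. Identify the sides by trying all certificates whose conditioning pair is a candidate edge, of which there are at most $2nD$.

Now work downward. At a node $x$ we know $\pi(x)$ and the set $Y$ of its candidate neighbors that descend from it. While $Y$ is nonempty, pick $u\in Y$ and test $(\pi(x),u\,|\,x,y)$ for $y\in Y$. Let $z$ be the node giving a positive test, or $z=u$ if there is none. Then $z$ is a child of $x$, because $Y$ always contains the child of $x$ leading to each of its members.

Next test $(\pi(x),v\,|\,x,z)$ for all candidate neighbors $v$ of $x$ or $z$. This gives the corresponding set for $z$, and lets us delete $z$ and its descendants from $Y$. Each edge costs at most $3D$ tests, and both upper bounds follow.

*Lower bound in case 2.* Use the trees of Lemma 8 with $\ell=1$ and $\delta=\min(D-1,\lfloor n/10\rfloor)$. Their union has maximum degree $\delta+1\le D$ and serves as the list.

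*Lower bound in case 1.* Suppose a learner always stops within $\Delta n^2/20000$ tests. Answer negatively until it stops or reaches this number. We build two trees consistent with these answers.

Call a pair *heavy* if more than $\Delta/100$ of the tests condition on it. Call a node *bad* if it lies in more than $n/10$ heavy pairs. There are at most $n^2/200$ heavy pairs, and hence at most $n/10$ bad nodes.

Put $s=\lceil n/(\Delta-1)\rceil+4$ and build a path $v_1,\dots,v_s$, starting from a node that is not bad. Given $v_i$, choose an unused node $v_{i+1}$ that is not bad and does not form a heavy pair with $v_i$. Then attach to $v_i$, as leaves, all unused nodes that occur in tests conditioned on $\{v_i,v_{i+1}\}$. There are at most $\Delta/50\le\Delta-2$ of them.

The process uses at most $s(1+\Delta/50)\le0.7n$ nodes. At most $0.2n$ others are excluded at any step, so the choice is always possible.

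Attach the remaining nodes as leaves to $v_1,\dots,v_{s-1}$, keeping at most $\Delta-2$ leaves at each. There is room, because $(s-1)(\Delta-2)\ge n-s$. Moving one of these last leaves to $v_s$ gives a second tree. Both trees satisfy Assumption 1.

In either tree, only the edges $(v_iv_{i+1})$ can be inner. Every test conditioned on such an edge has both tested nodes on the side of $v_i$. All the tests are therefore negative in both trees, and the learner fails on one of them. ∎

In particular, ruling out just one possible neighbor of every node lowers the worst case from $\Theta(n^3)$ to $O(n^2)$.

## VII. Conclusion

For error-free, faithful tests, we have determined up to constants how many conditional independence tests a randomized learner needs to recover a radial grid. The quartic count of [1] improves to $n^3$ in general and to $n^2/\log n$ at bounded degree, and no further. At bounded degree the dominant cost is finding the first line, after which $\Theta(n^{3/2})$ quartets are necessary and sufficient.

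These bounds count tests and say nothing about the samples needed for each test, a cost that can grow with $k$. Balancing the two costs remains open, as does the deterministic complexity when $k$ grows with $n$.
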